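# Instance-Optimal Clustering with Noisy Queries and the Limits of the Bandit Speed-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** A faulty oracle reports whether two of $n$ items share a cluster, and is right with probability $\frac{1+\delta}{2}$. Xia and Huang used best arm identification to lower the leading cost of recovering $k$ clusters from $nk\log n/\delta^2$ to $n(k+\log n)/\delta^2$ queries. We determine how far this speed-up extends. For every list of cluster sizes $s_1\ge s_2\ge\cdots$, recovering $h\ge2$ sufficiently large clusters takes
$$\Theta\Big(\delta^{-2}\Big(n\log n+\sum_j s_j\min\{j,\,h\log n\}\Big)\Big)$$
queries. The lower bound holds even when the sizes are known, while our algorithm does not need them. In particular, small clusters that need not be recovered can force the product $h\log n$. We also study oracles that systematically confuse some pairs of clusters. For balanced clusters, the worst-case leading cost is then $\Theta(n(k+\sqrt k\log n)/\delta^2)$.

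## 1 Introduction

Clustering with noisy queries, introduced by Mazumdar and Saha (2017), models crowdsourced entity resolution. Workers compare pairs of records, their answers are unreliable, and asking again brings no new information. Such data typically have a few large entities and a long tail of small ones, and often only the large ones are wanted. This paper determines what the tail costs.

**Problem definition.** A set $V$ of $n$ vertices has a hidden partition $V_1,\dots,V_k$, and $c(v)$ is the index of the cluster of $v$. We order the clusters so that their sizes satisfy $s_1\ge\dots\ge s_k$, and call this list the *profile*. A query $\{u,v\}$ returns
$$\tilde\tau(u,v)=\sigma_{u,v}\,M_{c(u),c(v)}.$$
The signs $\sigma_{u,v}\in\{\pm1\}$ are independent, have mean $\delta$, and are drawn only once. We therefore count distinct queries. Unless stated otherwise, $M_{ii}=1$ and $M_{ij}=-1$ for $i\ne j$.

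An algorithm outputs disjoint sets, and it *recovers* $V_j$ if one of them equals $V_j$. Throughout, $0<\delta\le\frac12$, logarithms are natural, $n$ is sufficiently large, and $C$ is a sufficiently large absolute constant.

### 1.1 Previous Results

Mazumdar and Saha (2017) proved the bounds $O(nk\log n/\delta^2)$ and $\Omega(nk/\delta^2)$. Building on Peng and Zhang (2021), Xia and Huang (2022) showed that the worst case over instances with $k$ clusters is $\Theta(n(k+\log n)/\delta^2)$, up to an additive $\mathrm{poly}(k,1/\delta,\log n)$. For each vertex, they let a bandit algorithm propose a cluster and then verify that one proposal. Their Section 4.1 identifies an obstacle: a vertex outside the clusters found so far never passes verification. They get around it by continuing with the remaining clusters, so their bound depends on all $k$.

A second line of work recovers the clusters of size at least $s$ with no dependence on $k$. Mukherjee, Peng and Zhang (2023) obtained the leading term $n^2\log^2n/(s\delta^2)$. For $s\ge C\sqrt{n\log n}/\delta$, Zurek and Chen (2024) improved their bound to
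$$O\Big(\frac{n^2\log n}{s\delta^2}+\frac{n^4\log^2n}{s^4\delta^4}\Big).$$
The first term pays $\log n/\delta^2$ for each vertex and each of up to $n/s$ clusters. It is natural to ask whether bandits can turn this product into a sum as well. To our knowledge, no earlier lower bound for adaptive algorithms rules this out.

### 1.2 Our Contribution

For a profile and an integer $h\ge0$, define
$$\Phi_h=\frac1{\delta^2}\Big(n\log n+\sum_{j=1}^k s_j\min\{j,\,h\log n\}\Big).$$

**Theorem 1.1.** *There is an algorithm that takes $V$, $\delta$, $h\ge1$ and $s\in[C\log^4n/\delta^2,\,n]$ as input and has the following guarantees. With probability at least $1-1/n$, it outputs only true clusters of size at least $s/2$, and it recovers either $h$ clusters or all clusters of size at least $s$. Its expected number of queries is*
$$O\Big(\Phi_g+\min\Big\{k,\frac ns\Big\}^2\frac{\log^2n}{\delta^4}\Big),\qquad g=\min\big\{h,\ |\{j:s_j\ge s/2\}|\big\}.$$
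*If $n\ge C(n/s)^4\log^3n/\delta^4$, it can be run in polynomial time with $\mathrm{poly}(n/s,1/\delta,\log n)$ additional queries.*

Our main result is that $\Phi_h$ is a lower bound for every profile.

**Theorem 1.2.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Fix any profile and any $h\ge2$, and draw a uniformly random partition with this profile. For every algorithm, the probability that it makes at most $c_\gamma\Phi_h$ queries and recovers $h$ clusters of size at least $n^\gamma$ is at most $1/n$.*

Here the algorithm may know the profile and may choose which clusters to recover.

If $s$ in Theorem 1.1 also satisfies $s\ge\sqrt{n\log n}/\delta$, as in Zurek and Chen (2024), the additive term is $O(n\log n/\delta^2)$. Hence, **for every profile with $s_h\ge s$, recovering $h\ge2$ clusters of size at least $s/2$ takes $\Theta(\Phi_h)$ queries.** Two examples illustrate the formula.

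- With $k$ equal clusters, $\Phi_h=\Theta\big(\frac n{\delta^2}\min\{h\log n,\ k+\log n\}\big)$. The bandit speed-up is worth nothing until $h$ reaches about $k/\log n$. At that point, recovering $h$ clusters is as hard as recovering all of them.
- For a power law $s_j=\Theta(nj^{-\alpha})$ with fixed $1<\alpha<2$ and $k\ge h\log n$, we get $\Phi_h=\Theta\big(\frac n{\delta^2}(\log n+(h\log n)^{2-\alpha})\big)$. Fractional powers of $\log n$ thus occur in the optimal query complexity.

We also obtain the worst-case complexity, with no additive term.

**Corollary 1.3.** *Fix $\gamma\in(0,1)$. Let $2\le k\le n$ and $\max\{n^\gamma,C\log^4n/\delta^2\}\le s\le n/4$. Over instances with at most $k$ clusters, the expected number of queries needed to recover all clusters of size at least $s$ with probability $2/3$ is*
$$\Theta\Big(\frac n{\delta^2}\min\Big\{k+\log n,\ \frac ns\log n\Big\}\Big).$$

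So the smaller of the leading terms of Xia and Huang and of Zurek and Chen is always optimal in the worst case.

The speed-up also relies on one cluster being enough to verify a vertex. This can fail when some entities look alike. Call $M\in\{\pm1\}^{k\times k}$ a *pattern* if it is symmetric, has unit diagonal, and has distinct rows. An off-diagonal $+1$ marks two clusters that the oracle confuses.

**Theorem 1.4.** *Let $k\ge2$, and consider instances whose cluster sizes lie in $[\frac n{2k},\frac{2n}k]$.*

*(a) If $n\ge Ck^2\log n/\delta^4$, a polynomial time algorithm that does not know the pattern recovers all clusters with probability at least $1-1/n$. Its expected number of queries is*
$$O\Big(\frac{n(k+\sqrt k\log n)}{\delta^2}+\frac{k^4\log^2n}{\delta^8}\Big).$$

*(b) Fix $\gamma\in(0,1)$. For every $k\le n^{1-\gamma}$ there is a pattern for which recovering all clusters with probability $2/3$ takes $\Omega(n(k+\sqrt k\log n)/\delta^2)$ expected queries, even if the pattern is known.*

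The lower bounds rest on two ideas. First, a symmetry argument shows that most vertices must be separated from each recovered cluster by $\Omega(\log n/\delta^2)$ queries. A vertex can pay this once inside its own cluster, or once for each recovered cluster. Second, we cut the partition into layers that meet each cluster at most once. Each layer hides a random matching, which makes the first option expensive even when the sizes are known.

### 1.3 Other Related Work

The distinction between finding a hypothesis and confirming it goes back to Chernoff (1959). For bandits, Kaufmann, Koolen and Garivier (2018) studied the asymmetry between confirming that some arm crosses a threshold and confirming that none does. Teo et al. (2026) gave instance-dependent bounds for clustering when pairs can be resampled and the error probability tends to zero. Without noise, $\sum_j js_j$ is essentially the cost of trying clusters in order of size; see Lutz et al. (2021).

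Our algorithm combines the propose-and-verify step of Xia and Huang (2022) with the pool of unassigned vertices of Mazumdar and Saha (2017). It uses the cut test of Del Pia, Ma and Tzamos (2022). The factor $\sqrt k$ in Theorem 1.4 comes from the work of Kushilevitz, Linial, Rabinovich and Saks (1996) on witness sets. Lemma 4.1 is their upper bound, and our hard pattern adapts their finite-plane example.

## 2 Preliminaries and Tools

Let $L=\lceil\log n\rceil$ and $\ell=\lceil C_0\log n/\delta^2\rceil$. Here $C_0$ is a large absolute constant, and $C$ is large compared with $C_0$.

**Definition 2.1.** A set $A\subseteq V_j$ of size $\ell$ is *reliable* if, for every $v\notin A$, the average of $\tilde\tau(v,w)$ over $w\in A$ is within $\delta/2$ of $\delta M_{c(v),j}$.

By Hoeffding's inequality, such a set chosen independently of the noise is reliable except with probability $2ne^{-\delta^2\ell/8}\le n^{-6}$. We use a reliable set in two ways.

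- $\mathsf{Verify}(v,A)$ queries $v$ with all of $A$ and returns the sign of the sum. This sign equals $M_{c(v),j}$.
- A *pull* of $A$ queries $v$ with a uniformly random member of $A$, drawn with replacement. Once the noise is fixed, pulls are i.i.d. Their mean has sign $M_{c(v),j}$ and absolute value at least $\delta/2$.

**Best arm identification.** We use median elimination (Even-Dar, Mannor and Mansour, 2006, Theorem 10) in the following form.

**Lemma 2.2.** *Given $J$ arms with i.i.d. rewards in $\{\pm1\}$, the algorithm $\mathsf{ME}$ always makes $O(J/\delta^2)$ pulls. If one mean exceeds all others by at least $\delta$, it returns that arm with probability at least $7/8$.*

**Change of measure.** Run an algorithm that never repeats a query against two oracles, with laws $\mathbb P$ and $\mathbb P'$. Suppose that each oracle gives every answer conditional mean $\delta$ or $-\delta$, given the history. Call a query *sensitive* if the two means differ.

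**Lemma 2.3.** *Let $E$ be an event, determined by the run, on which at most $m$ sensitive queries are made. Then $\mathbb P(E)^2\le e^{6\delta^2m}\,\mathbb P'(E)$.*

*Proof.* Let $\Lambda$ be the likelihood ratio of $\mathbb P$ to $\mathbb P'$, and let $N$ count the sensitive queries. Each sensitive query multiplies $\Lambda$ by a factor whose second moment under $\mathbb P'$ is $\rho=1+4\delta^2/(1-\delta^2)\le e^{6\delta^2}$. Other queries leave $\Lambda$ unchanged. Hence $\mathbb E'[\Lambda^2\rho^{-N}]=1$. By Cauchy–Schwarz,
$$\mathbb P(E)^2\le\mathbb E'[\Lambda^2\mathbf 1_E]\,\mathbb P'(E)\le\rho^m\,\mathbb P'(E).\qquad\square$$

By Jensen's inequality, the bound remains true when the oracles and the event depend on a common random instance.

## 3 Algorithm for Large Clusters

We give each vertex an independent uniform *arrival time* in $[0,1]$ and process the vertices in that order. A vertex is *early* if it is among the first $\ell$ arrivals of its cluster. If $s_j\ge\ell$, the early vertices of $V_j$ form its *anchor set* $A_j$.

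A set is *cohesive* if, for every split into two nonempty parts, the answers across the split have positive sum. The next lemma is proved in Appendix A.

**Lemma 3.1.** *With probability at least $1-n^{-2}$, all of the following hold.*

1. *Let $X$ be a cluster or a set of the form $\bigcup_{j>K}V_j$ with $K\ge0$. For $\ell\le b\le|X|$, the $b$-th arrival of $X$ occurs between times $0.8b/|X|$ and $1.2b/|X|$.*
2. *Every anchor set is reliable.*
3. *A set of $\ell$ early vertices is cohesive if and only if it is an anchor set.*

We condition on this event. There are fewer than $n^2$ pairs, so its complement adds at most one query to the expectation.

### 3.1 Locating a Vertex via BAI

Let $B_1,\dots,B_J$ be the anchor sets found so far. The following procedure searches longer and longer prefixes of this list. It stops searching once it has spent enough to check the first $d\le J$ sets directly.

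**Algorithm 1:** $\mathsf{Locate}(v,d)$

1. If $d=0$, return *none*.
2. For $i=0,\dots,\lceil\log_2d\rceil$: run $\mathsf{ME}$ on the first $\min\{J,2^iL\}$ sets, and let $B_r$ be the winner. If $\mathsf{Verify}(v,B_r)=1$, return $r$.
3. For $r=1,\dots,d$: if $\mathsf{Verify}(v,B_r)=1$, return $r$.
4. Return *none*.

**Lemma 3.2.** *Let $v\notin B_1\cup\dots\cup B_J$. Then $\mathsf{Locate}(v,d)$ makes $O(d\ell)$ queries and never returns a wrong index. If $v$ belongs to the cluster of $B_r$, it makes $O((r+L)/\delta^2)$ expected queries, and it returns $r$ whenever $r\le d$.*

*Proof.* The claims about the output follow from reliability. Round $i$ of step 2 costs $O(2^iL/\delta^2)$. Step 3 obeys the same bound if we regard it as one more round. Summing gives $O(d\ell)$.

Now let $v$ belong to the cluster of $B_r$, and let $i_0\ge0$ be least with $2^{i_0}L\ge r$. By Lemma 2.2, a round $i>i_0$ is reached with probability at most $8^{-(i-i_0)}$. The expected cost is therefore $O(2^{i_0}L/\delta^2)=O((r+L)/\delta^2)$. $\square$

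### 3.2 The Final Algorithm

The algorithm keeps a *pool* of unassigned vertices. The operation $\mathsf{Insert}(v)$ first calls $\mathsf{Locate}(v,J)$ and, if an index is returned, assigns $v$ to that cluster. Otherwise $v$ is *admitted* to the pool and queried with every vertex in it. If the pool now contains a cohesive set of size $\ell$, found by exhaustive search, that set leaves the pool, is appended to the list, and starts a new cluster.

**Algorithm 2:** $\mathsf{LargeClusters}(V,\delta,h,s)$

1. Insert vertices until $J=h$ or the next arrival is later than $1.2\ell/s$. Then fix $d=J$ and $K=dL$.
2. Continue inserting vertices while fewer than $2K\ell$ have been admitted in total.
3. For each remaining vertex $v$, call $\mathsf{Locate}(v,d)$ and assign $v$ if an index is returned.
4. Output the first $d$ clusters.

Each stage also ends if the vertices run out. The clusters found in stage 2 are never output. We learn them because placing a vertex in one of them is a cheap proof that it lies in none of the first $d$.

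*Proof of Theorem 1.1.* By induction, Lemmas 3.1 and 3.2 give the following invariant in stages 1 and 2. The list consists of the anchor sets of the clusters with at least $\ell$ arrivals, in order of completion. The pool consists of the arrived vertices of all other clusters. In particular, each cluster contributes at most $\ell$ admitted vertices.

*Correctness.* The first $d$ anchor sets are complete by time $1.2\ell/s$. By Lemma 3.1(1), their clusters have size at least $2s/3$. If $d<h$, the same lemma shows that they include all clusters of size at least $s$. By Lemma 3.2, every later member of these clusters is assigned, and no vertex is assigned wrongly.

For the query bound, note that $d\le g$, so $K\le2g\log n$. We split the vertices into three groups.

*Admitted vertices.* Let $P$ be their number. Since $J\ell\le P$, each costs $O(P)$ queries. By Lemma 3.1(1) with $X=V$, at most $1.5\ell n/s$ vertices arrive in stage 1. Thus $P\le\max\{1.5\ell n/s,\,2K\ell\}$, and also $P\le k\ell$. The total cost is
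$$O(P^2)=O\big(\min\{k,n/s\}^2\ell^2+K^2\ell^2\big).$$
The assumption on $s$ gives $K^2\ell^2=O(g^2s/\delta^2)$. This is $O(\Phi_g)$, because $\sum_{j\le g}js_j\ge g^2s/4$.

*Other members of the clusters found.* If $V_i$ is found before $V_j$, Lemma 3.1(1) gives $s_j\le1.5s_i$. One of the first $r$ clusters found has size at most $s_r$, so the $r$-th has size at most $1.5s_r$. Moreover $J\le2K$ at the end, since either stage 2 is empty or $P\le2K\ell$. By Lemma 3.2, the expected cost is
$$O\Big(\delta^{-2}\sum_{r\le J}s_r(r+L)\Big)=O(\Phi_g).$$

*Vertices in stage 3 whose cluster was not found.* Each costs $O(K/\delta^2)$. We may assume that $d\ge1$ and that stage 3 is nonempty. Let $\theta\le1$ be the arrival time of the last inserted vertex, and let $Z=\bigcup_{j>K}V_j$.

At least $2K\ell$ vertices were admitted, and at most $K\ell$ of them lie outside $Z$. Lemma 3.1(1) therefore gives $\theta\ge0.8K\ell/|Z|$. A cluster that was not found has size at most $1.2\ell/\theta$. This follows from the same lemma if its size is at least $\ell$, and is trivial otherwise. Such clusters with index at most $K$ thus contain at most $1.2K\ell/\theta\le1.5|Z|$ vertices in total. So this group has at most $2.5|Z|$ vertices, and its cost is $O(|Z|K/\delta^2)=O(\Phi_g)$.

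The polynomial time version is given in Appendix A. $\square$

## 4 Algorithm for General Patterns

For a general pattern, verifying a vertex may require several clusters. A *witness set* for row $i$ of $M$ is a set of coordinates on which row $i$ agrees with no other row.

**Lemma 4.1** (Kushilevitz et al., 1996). *Let $b=\lceil\sqrt k\rceil$. Witness sets $W_1,\dots,W_k$ with $\sum_i|W_i|\le2b^3$ can be found in polynomial time.*

*Proof.* Divide the rows into at most $b$ groups of at most $b$ rows. For one group, greedily choose at most $b$ coordinates that distinguish its rows from each other, and put these coordinates in all of their sets. On these coordinates, an outside row agrees with at most one row of the group. In that case, add one distinguishing coordinate to the set of that group row. The group uses at most $b^2+k\le2b^2$ coordinates in total. $\square$

*Proof of Theorem 1.4(a).* **First phase.** Query all pairs in a random set $T$ of $t=\lceil Ck^2\log n/\delta^4\rceil$ vertices. With probability $1-n^{-3}$, each cluster has at least $t/(4k)$ vertices in $T$.

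For $u,v\in T$, consider $\sum_{w\in T\setminus\{u,v\}}\tilde\tau(u,w)\tilde\tau(v,w)$. Its mean is $\delta^2(t-2)$ if $c(u)=c(v)$. Otherwise the two rows differ in some coordinate, and the mean is smaller by at least $2\delta^2(t/(4k)-2)\ge\delta^2t/(4k)$. By Hoeffding's inequality, these sums determine the clusters of $T$ with probability $1-n^{-3}$.

Let $A_j$ be the first $\ell$ vertices of $T\cap V_j$ in a fixed order. With probability $1-n^{-3}$, all these sets are reliable, and then calls to $\mathsf{Verify}$ reveal $M$. We condition on these events.

**Second phase.** For $v\notin T$, we propose a row by a knockout tournament, as in Feige et al. (1994). In round $r$, two rows are compared by choosing a coordinate $j$ where they differ and pulling $A_j$ exactly $\lceil12r/\delta^2\rceil$ times. The row that agrees with the majority advances. The true row loses in round $r$ with probability at most $e^{-1.5r}\le4^{-r}$, so it wins the tournament with probability at least $2/3$. The cost is $O(\sum_rk2^{-r}r/\delta^2)=O(k/\delta^2)$.

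We repeat the following step. Run a tournament, and let $i$ be its winner. Call $\mathsf{Verify}(v,A_j)$ for $b$ unchecked coordinates $j\in W_i$, or for all of them if fewer remain. If all of $W_i$ has now been checked and agrees with row $i$, assign $v$ to cluster $i$ and stop.

No vertex is assigned wrongly. A vertex of $V_i$ is assigned after at most $\lceil|W_i|/b\rceil$ wins of its row. By Lemma 4.1, the expected total number of steps is at most
$$\frac32\cdot\frac{2n}k\sum_i\Big\lceil\frac{|W_i|}b\Big\rceil=O(n).$$
Each step costs $O(k/\delta^2+b\ell)$, and the first phase costs at most $t^2$. This gives the stated bound. Abandoning a vertex after $n$ steps makes the running time polynomial and adds only $ne^{-\Omega(n)}$ to the error probability. $\square$

## 5 Lower Bounds

Fix a profile. Its *positions* are the pairs $(j,t)$ with $1\le t\le s_j$. We assign vertices to positions by a uniformly random bijection, and let $V_j$ consist of the vertices at the positions $(j,\cdot)$. Constants in this section may depend on $\gamma$. Put
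$$m=\frac{\gamma\log n}{12\delta^2},\qquad q=\lceil20/\gamma\rceil .$$

**The cost of excluding a vertex.** The first lemma holds for every pattern. For $v\notin V_i$, let $N_i(v)$ count the queries $\{v,w\}$ with $M_{c(v),c(w)}\ne M_{i,c(w)}$. Call $v$ *cheap for $i$* if $v\notin V_i$, the cluster $V_i$ is recovered, and $N_i(v)\le m$.

**Lemma 5.1.** *Let $s_i\ge n^\gamma$, and let $X$ be a set of at least $16q$ positions. With probability at least $1-n^{-4}$, fewer than $|X|/8$ of the vertices at these positions are cheap for $i$.*

*Proof.* Fix $q$ positions outside cluster $i$, and let $D$ be the set of their vertices. Let $E$ be the event that all of $D$ is cheap for $i$. Define $\mathbb P'$ by letting the oracle treat $D$ as part of cluster $i$. On $E$, there are at most $qm+q^2$ sensitive queries.

The algorithm need not be correct under $\mathbb P'$, because the profile has changed. We use symmetry instead. Given the modified partition, $D$ is a uniformly random $q$-subset of $V_i\cup D$, independent of the run. Since $s_i>q$, any two $s_i$-subsets of $V_i\cup D$ intersect, so at most one of them is output. The event $E$ requires that $V_i$ be that subset. Hence
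$$\mathbb P'(E)\le\binom{s_i+q}{q}^{-1}\le q!\,n^{-\gamma q}.$$
Since $e^{6\delta^2qm}=n^{\gamma q/2}$, Lemma 2.3 gives $\mathbb P(E)=O(n^{-\gamma q/4})=O(n^{-5})$.

If at least $|X|/8$ of the vertices are cheap, then at least a $16^{-q}$ fraction of the $q$-subsets of $X$ are entirely cheap. By Markov's inequality, this has probability $O(n^{-5})\le n^{-4}$. $\square$

**The cost of locating a vertex.** We return to the standard oracle. *Layer $t$* consists of the vertices at the positions $(\cdot,t)$. It has one vertex from each of the first $J_t=|\{j:s_j\ge t\}|$ clusters, and the layers partition $V$.

Let $m_0=\lceil1/\delta^2\rceil$ and $\varepsilon=e^{-23}$. Call a vertex *located* if it is queried with at least $m_0$ members of its own cluster.

**Lemma 5.2.** *Let $W$ be a layer of size $J$. The probability that at least half of $W$ is located while at most $\varepsilon J^2m_0$ queries touch $W$ is at most $e^{-J}$.*

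*Proof.* Let $E$ be this event. Condition on the vertices at all positions outside the layer. This fixes $W$ and the sets $U_j=V_j\setminus W$. What remains is a uniformly random bijection $\pi:W\to[J]$ giving the clusters of the vertices in $W$.

Define $\mathbb P'$ by reversing the sign of the first $m_0$ answers between each $v\in W$ and $U_{\pi(v)}$. There are at most $Jm_0$ sensitive queries, so Lemma 2.3 gives $\mathbb P(E)^2\le e^{8J}\,\mathbb P'(E)$.

Under $\mathbb P'$, fix the noise and the coins of the algorithm. Say that the *probe* $(v,j)$ occurs when $v\in W$ is queried with $U_j$ for the $m_0$-th time. It is a *hit* if $\pi(v)=j$. A query between $v\in W$ and $w\in U_j$ returns $\sigma_{v,w}$ if $(v,j)$ was an earlier hit, and $-\sigma_{v,w}$ otherwise. No other answer depends on $\pi$, because the vertices of $W$ lie in distinct clusters. So each probe is determined by the outcomes of the earlier probes.

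On $E$, there are at most $\varepsilon J^2$ probes, and at least $b=\lceil J/2\rceil$ of them are hits. The places of the first $b$ hits in the sequence of probes determine $\pi$ on $b$ vertices. Using $J!/(J-b)!\ge(J/e)^b$, we get
$$\mathbb P'(E)\le\binom{\lfloor\varepsilon J^2\rfloor}{b}\frac{(J-b)!}{J!}\le\Big(\frac{e\varepsilon J^2}{b}\cdot\frac eJ\Big)^b\le(2e^2\varepsilon)^b\le e^{-10J}.$$
Therefore $\mathbb P(E)\le e^{-J}$. $\square$

We now combine the two costs.

*Proof of Theorem 1.2.* Call a layer *wide* if it has at least $4\log n$ vertices. Apply Lemma 5.2 to every wide layer. Apply Lemma 5.1 to every $i$ with $s_i\ge n^\gamma$, taking for $X$ each wide layer and also the set of all positions. The total failure probability is below $1/n$.

Suppose that no failure occurs and that $h$ clusters of size at least $n^\gamma$ are recovered. Let $I$ be the set of their indices. Let $Q$ be the number of queries, and let $\deg(v)$ count those involving $v$.

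Choose two indices in $I$. At least $3n/4$ vertices are cheap for neither. Each of these lies outside at least one of the two clusters, so it has $\deg(v)>m$. Hence
$$Q\ge 3nm/8=\Omega(n\log n/\delta^2).\tag{1}$$

Next, let $W$ be a wide layer of size $J$. If at least half of $W$ is located, Lemma 5.2 gives $\sum_{v\in W}\deg(v)\ge\varepsilon J^2/\delta^2$.

Otherwise, fix $i\in I$. At least $J/2-J/8-1\ge J/4$ vertices of $W$ are not located, are not cheap for $i$, and lie outside $V_i$. For such a vertex, $N_i(v)>m$ counts its queries to $V_i$ and to its own cluster. At least $m-m_0\ge m/2$ of them therefore go to $V_i$. Summing over $i\in I$ gives $\sum_{v\in W}\deg(v)\ge hJm/8$.

In both cases, $\sum_{v\in W}\deg(v)=\Omega(J\min\{J,h\log n\}/\delta^2)$. Since the layers are disjoint,
$$Q=\Omega\Big(\delta^{-2}\sum_{t\text{ wide}}J_t\min\{J_t,h\log n\}\Big).\tag{2}$$

Finally, counting positions layer by layer gives
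$$\sum_js_j\min\{j,h\log n\}=\sum_t\sum_{j\le J_t}\min\{j,h\log n\}\le4n\log n+\sum_{t\text{ wide}}J_t\min\{J_t,h\log n\}.$$
Together with (1) and (2), this yields $Q=\Omega(\Phi_h)$. $\square$

*Proof of Corollary 1.3.* For the upper bound, apply Theorem 1.1 with $h=n$. Then $g\le2n/s$, so
$$\Phi_g\le\frac n{\delta^2}\Big(\log n+\min\Big\{k,\frac{2n}s\log n\Big\}\Big).$$
The additive term is at most $n\min\{k,n/s\}/\delta^2$, by the assumption on $s$.

For the lower bound with $k\le3$, apply Theorem 1.2 to two clusters of nearly equal size. For $k\ge4$, take $h=\min\{\lfloor k/2\rfloor,\lfloor n/(2s)\rfloor\}\ge2$ clusters of size $s$. Divide the remaining vertices, at least $n/2$ of them, as evenly as possible into $\lfloor k/2\rfloor$ clusters. A constant fraction of all vertices then lie in clusters of index $\Omega(k)$. Hence $\Phi_h=\Omega\big(\frac n{\delta^2}(\log n+\min\{k,h\log n\})\big)$, which has the claimed order. Theorem 1.2 completes the proof. $\square$

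**A hard pattern.** It remains to construct a pattern in which a constant fraction of the vertices each need $\Omega(\sqrt k)$ separate verifications.

*Proof of Theorem 1.4(b).* Make the cluster sizes as equal as possible. They are at least $n^{\gamma/2}$, so we use the results above with $\gamma/2$ in place of $\gamma$. If $k<12$ or $k\ge\sqrt k\log n$, the standard oracle suffices, by Theorem 1.2 with $h=k$.

Otherwise, choose a prime $p\in[\sqrt{k/12},\sqrt{k/3}]$ by Bertrand's postulate. Create two clusters $\mathsf a_x,\mathsf c_x$ for each point $x\in\mathbb F_p^2$, and one cluster $\mathsf b_\lambda$ for each of the $p^2$ non-vertical lines $\lambda$. Add $k-3p^2$ further clusters. Let the symmetric matrix $M$ equal $+1$ in exactly the following places:

- on the diagonal;
- between any two clusters of type $\mathsf a$ or $\mathsf b$;
- between $\mathsf a_x$ and $\mathsf c_x$;
- between $\mathsf b_\lambda$ and $\mathsf c_y$ for $y\in\lambda$.

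The rows are distinct. Those of type $\mathsf a$ or $\mathsf b$ are positive on all $\mathsf a$-coordinates and differ from each other on the $\mathsf c$-coordinates. Row $\mathsf c_x$ is positive on just one $\mathsf a$-coordinate, namely $\mathsf a_x$. Each remaining row is positive only on the diagonal.

For $x\in\lambda$, rows $\mathsf a_x$ and $\mathsf b_\lambda$ differ exactly at the coordinates $\mathsf c_y$ with $y\in\lambda\setminus\{x\}$. For each of the $p^3$ incident pairs $(x,\lambda)$, apply Lemma 5.1 with $i=\mathsf b_\lambda$ and with $X$ the positions of $\mathsf a_x$. Except with probability $1/n$, recovering all clusters then requires at least $\frac78\lfloor n/k\rfloor m$ queries between $V_{\mathsf a_x}$ and $\bigcup_{y\in\lambda\setminus\{x\}}V_{\mathsf c_y}$, for every such pair.

Two points lie on at most one line, so these sets of queries are disjoint. Their total size is at least
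$$\tfrac78\,p^3\lfloor n/k\rfloor\, m=\Omega\big(n\sqrt k\log n/\delta^2\big).\qquad\square$$

## 6 Conclusion

We determined the query complexity of recovering large clusters for every profile, up to a constant factor. A typical vertex must either be placed in its own cluster or be excluded from each recovered cluster separately, and bandits help only with the first task. When the oracle confuses some pairs of clusters, the verification cost for balanced clusters can grow by a factor of order $\sqrt k$, and by no more.

Two questions remain open. We have not shown that the additive term of Theorem 1.1 is optimal for individual profiles when $s<\sqrt{n\log n}/\delta$. We also have not determined the profile-wise cost of removing the slack between $s/2$ and $s$.

## A Deferred Proofs from Section 3

### A.1 Proof of Lemma 3.1

The number of arrivals of $X$ by a given time is binomial. By the Chernoff bound, each statement in (1) fails with probability $e^{-\Omega(b)}\le n^{-6}$, and there are at most $2n^2$ such statements. The anchor sets do not depend on the noise, so (2) fails with probability at most $n^{-5}$.

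For (3), fix the arrival times. A sum of $N$ answers with a common mean $\pm\delta$ is zero or has the wrong sign with probability at most $e^{-\delta^2N/2}$. We apply this to three kinds of splits.

- *Splits of an anchor set with smaller side of size $b$.* There are at most $n\ell^b\le n^{3b}$ of these, and each has at least $b\ell/2$ crossing pairs.
- *Sets of $\ell$ early vertices with exactly $\ell-b$ in one cluster, where $1\le b\le\ell/2$.* A cluster has at most $\ell$ early vertices, so there are at most $n\ell^bn^b\le n^{3b}$ such sets. Splitting off that cluster gives at least $b\ell/2$ crossing pairs, all of mean $-\delta$.
- *Sets of $\ell$ early vertices with fewer than $\ell/2$ in each cluster.* There are at most $n^\ell$ such sets. Some union of clusters contains between $\ell/4$ and $3\ell/4$ of the set. This split has at least $3\ell^2/16$ crossing pairs, all of mean $-\delta$.

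For large $C_0$, statement (3) thus fails with probability at most
$$2\sum_{b\ge1}n^{3b}e^{-\delta^2b\ell/4}+n^\ell e^{-3\delta^2\ell^2/32}\le n^{-3}.\qquad\square$$

### A.2 The Polynomial Time Version of Theorem 1.1

Only the search for cohesive sets takes more than polynomial time. Put $s'=s^2/(n\log n)$ and $t=\lceil C(n/s')^2\log n/\delta^4\rceil$, so that $t\le n$ by assumption. Draw a random set $T$ of $t$ vertices, and query each admitted vertex with all of $T$. *Match* two admitted vertices $u,v$ if
$$\sum_{w\in T\setminus\{u,v\}}(\tilde\tau(u,w)+\delta)(\tilde\tau(v,w)+\delta)>\delta^2ts'/n.$$

The mean of this sum is $0$ if $c(u)\ne c(v)$, and it is $4\delta^2|(T\cap V_j)\setminus\{u,v\}|$ if $u,v\in V_j$. With probability $1-n^{-3}$, the latter is at least $2\delta^2ts'/n$ for all clusters of size at least $s'$. Hoeffding's inequality and a union bound over all pairs then give two facts, with probability $1-n^{-2}$. Vertices of different clusters are never matched, and vertices of a common cluster of size at least $s'$ are always matched.

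We now form an anchor set whenever the new vertex is matched with $\ell-1$ pool vertices. We also end stage 2 if the next arrival is later than $0.8\ell/s'$, a deadline that comes after stage 1. By Lemma 3.1(1), no cluster smaller than $s'$ has $\ell$ arrivals by then. The invariant of Section 3.2 is therefore unchanged.

If stage 2 ends at this deadline, every cluster not found has size at most $1.5s'$. Since $K\le2nL/s$, those with index at most $K$ cost $O(K^2s'/\delta^2)=O(n\log n/\delta^2)$ queries in stage 3. The others cost $O(|Z|K/\delta^2)=O(\Phi_g)$, as before. Finally, the queries to $T$ number at most $Pt=\mathrm{poly}(n/s,1/\delta,\log n)$. $\square$
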